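# A Short Proof that Simulated Annealing Fails on the Longest Common Subsequence Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weyland (GECCO 2008) showed that Simulated Annealing can need exponential time to solve the Longest Common Subsequence Problem, and even to approximate it within a factor $2-\varepsilon$. His result concerns a bit string coding with a uniformly random start, 1-bit mutation, geometric or constant temperatures, and three fitness functions. We give a short, complete proof in this setting. One induction shows that under cooling, low fitness values are rarely reached if few search points have them. One inequality shows that on a simple pair of binary strings, the way to a good solution leads through such points. The argument handles the three fitness functions together and holds for every non-increasing temperature schedule fixed in advance.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; F.2.2 [Analysis of Algorithms and Problem Complexity]

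**General Terms:** Algorithms, Theory

**Keywords:** Simulated Annealing, Lower Bounds, Detailed Balance, Longest Common Subsequence Problem

## 1. INTRODUCTION

A longest common subsequence of two strings can be computed in polynomial time, but general search heuristics may be far slower. Jansen and Weyland [4] proved this for a large class of evolutionary algorithms, using a coding of Julstrom and Hinkemeyer [6]. Weyland [9] then showed that Simulated Annealing fails too. For each of three fitness functions he gave instances on which no initial temperature and no cooldown factor lead efficiently to an optimum, or even to a $(2-\varepsilon)$-approximation.

His proof first establishes an estimate for biased random walks. It then treats each fitness function on its own instance, bounding the transition probabilities of the letter counts. For the function of Julstrom and Hinkemeyer, the run is also split into a hot and a cold phase, which need different arguments. That case and the extension to approximations are given in outline. We know of no later simplification.

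The proof given here needs no random walk estimate, no drift calculation and no phases. It rests on a lemma that holds for every fitness function. In any given iteration, the probability that the run falls to or below a given fitness level for the first time is at most the fraction of search points at or below that level. The temperature does not occur in this bound, so what remains is to count bit strings.

Several ingredients come from earlier work. Our instances have the three-block form used in Theorems 4 and 5 and Section 5 of [9], which builds on [4]. The lemma uses the detailed balance of the Metropolis rule [7]. At constant temperature it is a variant of the familiar bottleneck argument, applied to optimization by Sasaki [8] and Jerrum [5]. Escape from a basin under decreasing temperatures was analysed by Hajek [2], and Chen, Mikulincer, Reichman and Wein [1] proved lower bounds for independent sets under arbitrary schedules. We have not seen the lemma in the present form, although it is elementary enough to be folklore. Our contribution is to show that it replaces all of the dynamic analysis behind Weyland's result.

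Section 2 defines the algorithm and proves the lemma. Section 3 introduces the problem and the fitness functions, and Section 4 proves the main result, Theorem 2. Section 5 is not needed for that proof. It recovers the bounds for the particular instances of [9], and treats strings with bounded repetitions and other mutation operators.

## 2. SIMULATED ANNEALING AND ITS PARAMETERS

**Definition 1 (Simulated Annealing).** Let $S$ be a finite set and $f:S\to\mathbb R$ a function to be maximized. Let $q$ be a symmetric stochastic matrix on $S$, called the *mutation operator*. Let $T_0\ge T_1\ge\dots>0$ be a deterministic sequence, called the *cooling schedule*.

1. Choose $s_0\in S$ uniformly at random.
2. For $t=0,1,\dots$, draw $u$ with probability $q(s_t,u)$. Put $s_{t+1}=u$ with probability $\min\{1,e^{(f(u)-f(s_t))/T_t}\}$, and $s_{t+1}=s_t$ otherwise.

A point is *found within $t$ iterations* if it is one of $s_0,\dots,s_t$. Unless stated otherwise, $S=\{0,1\}^n$ and $q$ is 1-bit mutation, which flips one uniformly chosen bit. The algorithm of [9] has $T_t=T_0\alpha^t$ with $0<\alpha<1$, and the Metropolis Algorithm has $T_t=T_0$. The schedule may depend on the instance in any way.

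**Lemma 1.** *In the general setting of Definition 1, suppose that $f>\theta$ on a set $G\subseteq S$, and put $\rho=1-|G|/|S|$. For every $t\ge0$, with probability at least $1-(t+1)\rho$,*
$$s_0\in G\quad\text{and}\quad f(s_i)>\theta\ \text{ for all } i\le t.$$

*Proof.* Let $L=\{s:f(s)\le\theta\}$, and let $\tau$ be the first time at which the run is in $L$. Write $P_i$ for the transition matrix at temperature $T_i$. We compare
$$p_i(s)=\operatorname{Prob}(s_i=s,\ \tau\ge i)\qquad\text{with}\qquad w_i(s)=\frac{e^{(f(s)-\theta)/T_i}}{|S|}.$$
For $s\ne u$, the quantity $w_i(s)P_i(s,u)=q(s,u)\min\{w_i(s),w_i(u)\}$ is symmetric in $s$ and $u$. Hence $\sum_s w_i(s)P_i(s,u)=w_i(u)$. So if $p_i\le w_i$ outside $L$, then
$$p_{i+1}(u)=\sum_{s\notin L}p_i(s)P_i(s,u)\le w_i(u)\qquad\text{for all }u\in S. \tag{1}$$

Outside $L$ we have $p_0=1/|S|\le w_0\le w_1\le\cdots$, because $f-\theta$ is positive there and the temperature never rises. By induction, (1) holds for every $i$.

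On $L$ we have $w_i\le1/|S|$. Summing (1) over $u\in L$ gives $\operatorname{Prob}(\tau=i+1)\le|L|/|S|\le\rho$. The conclusion fails only if $s_0\notin G$ or $\tau\in\{1,\dots,t\}$, and each of these $t+1$ events has probability at most $\rho$. □

To estimate $\rho$ we use Hoeffding's inequality [3], the only result we quote. If $N$ counts the ones among at most $n$ independent fair bits and $\Delta>0$, then each of the events $N\ge \mathrm EN+\Delta$ and $N\le \mathrm EN-\Delta$ has probability at most $e^{-2\Delta^2/n}$.

## 3. THE LONGEST COMMON SUBSEQUENCE PROBLEM

A subsequence of a string is obtained by deleting letters. An instance consists of strings $A$ and $B$ with $n=|A|\le|B|$, and $\mathrm{OPT}$ denotes the greatest length of a common subsequence.

A search point $s\in\{0,1\}^n$ represents the subsequence $c(s)$ of $A$ formed by the positions where $s$ has a one. We call $s$ *feasible* if $c(s)$ is a subsequence of $B$. A feasible $s$ is *optimal* if $|c(s)|=\mathrm{OPT}$, and is a *$(2-\varepsilon)$-approximation* if $|c(s)|\ge\mathrm{OPT}/(2-\varepsilon)$.

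Let $\ell(s)$ be the length of a longest common subsequence of $c(s)$ and $B$. Let $g(s)$ be the length of the longest prefix of $c(s)$ that is a subsequence of $B$. Then $g(s)\le\ell(s)\le|c(s)|$, with equality throughout for feasible $s$. For two strings, the fitness functions of [4, 6, 9] read as follows.

**Definition 2 (Fitness functions).** With $\beta(s)=50$ for $s=1^n$ and $\beta(s)=0$ otherwise,
$$f_{\max}(s)=2g(s)-|c(s)|,\qquad f_{\rm lcs}(s)=2\ell(s)-|c(s)|,$$
$$f_{\rm jh}(s)=\begin{cases}3000\,(|c(s)|+60+\beta(s))&\text{if $s$ is feasible,}\\-1000\,(|c(s)|+30+\beta(s))&\text{otherwise.}\end{cases}$$

The main proof uses only two properties of these functions. For an integer $0\le h<n$, let $\theta_h$ be the fitness awarded to a feasible solution of length $h$. Thus $\theta_h=h$ for $f_{\max}$ and $f_{\rm lcs}$, and $\theta_h=3000(h+60)$ for $f_{\rm jh}$. Each of the three functions $f$ satisfies:

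- **(F1)** If $s$ is feasible and $|c(s)|>h$, then $f(s)>\theta_h$.
- **(F2)** If $f_{\rm lcs}(s)\le h$, then $f(s)\le\theta_h$.

Property (F1) is immediate. Property (F2) is trivial for $f_{\rm lcs}$, and holds for $f_{\max}$ because $f_{\max}\le f_{\rm lcs}$. It holds for $f_{\rm jh}$ because infeasible points have negative fitness, while feasible points have $|c(s)|=f_{\rm lcs}(s)$.

## 4. SOME PERFORMANCE BOUNDS

Let $a,b,d$ be positive integers with $n=a+b$ and $b/2<d<n/2$. We study the instance
$$A=X^aY^b,\qquad B=Y^bX^aY^d, \tag{2}$$
for which $\mathrm{OPT}\ge b$. Put $\Delta=\min\{d-b/2,\ n/2-d\}$.

**Theorem 1.** *On instance (2), for each of the three fitness functions and every cooling schedule, Simulated Annealing finds a point with $\ell(s)>a+d$ within $t$ iterations with probability at most $2(t+1)e^{-2\Delta^2/n}$.*

*Proof.* Write $c(s)=X^xY^y$. A common subsequence of $c(s)$ and $B$ either contains no $X$, or takes all its letters $Y$ from the last block of $B$. Therefore
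$$\ell(s)\le\max\{y,\ x+d\}. \tag{3}$$
If $y=x+d$, this gives $f_{\rm lcs}(s)\le 2y-(x+y)=d$, so $f(s)\le\theta_d$ by (F2).

Let $G=\{s: y\le d<x+y\}$. Its points are feasible, so $f>\theta_d$ on $G$ by (F1). For a uniformly random point, $y$ and $x+y$ have means $b/2$ and $n/2$. Hoeffding's inequality gives $\rho\le2e^{-2\Delta^2/n}$.

By Lemma 1, with probability at least $1-(t+1)\rho$ the run starts in $G$ and meets no point with $y-x=d$ up to time $t$. The integer $y-x$ is then initially at most $d$, and it changes by at most one per iteration. So it stays below $d$, and (3) gives $\ell(s)\le x+d\le a+d$ throughout. □

The main result follows by choosing the block lengths.

**Theorem 2.** *Let $0<\varepsilon<1$. For all sufficiently large $n$ there are two strings over $\{X,Y\}$, of lengths $n$ and at most $3n/2$, with the following property. For each of $f_{\max}$, $f_{\rm lcs}$ and $f_{\rm jh}$, every non-increasing schedule fixed in advance, and every $t\ge1$, Simulated Annealing with uniform start and 1-bit mutation finds a $(2-\varepsilon)$-approximation within $t$ iterations with probability at most*
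$$t\,e^{-\varepsilon^2n/400}.$$
*In particular, the expected time to find such an approximation, or an optimum, is at least $e^{\Omega(n)}$.*

*Proof.* Put $j=\lfloor\varepsilon n/20\rfloor$, and take $a=4j$, $b=n-4j$ and $d=\lfloor n/2\rfloor-j$ in (2). As $n\to\infty$,
$$\frac{\Delta}{n}\to\frac{\varepsilon}{20}\qquad\text{and}\qquad\frac{b}{a+d}\to\frac{20-4\varepsilon}{10+3\varepsilon}>2-\varepsilon. \tag{4}$$
For large $n$, every $(2-\varepsilon)$-approximation therefore has $\ell(s)>a+d$. Theorem 1 bounds the probability of finding one by $4t\,e^{-(1-o(1))\varepsilon^2n/200}$. □

The same bound holds if approximation is measured by fitness values. A point with $\ell(s)\le a+d$ has fitness at most $\theta_{a+d}$ by (F2), and $\theta_b/\theta_{a+d}$ has the same limit as $b/(a+d)$.

The bounds in [9] are worded in two stages, first for the initial solution and then for the run. This form follows from any bound $te^{-\gamma n}$ by Markov's inequality: for each $t$, all but a fraction $e^{-\gamma n/2}$ of the initial solutions have success probability at most $te^{-\gamma n/2}$. Applying this to the $O(n)$ powers of two for which the bound is nontrivial gives one exponentially small exceptional set for all $t$, at the cost of a factor 2.

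## 5. FURTHER RESULTS

Theorems 2 to 5 of [9] name specific instances. Lemma 1 also gives the bounds for exactly these strings.

**Theorem 3.** *In each of the following cases, with $n$ such that the exponents are integers, Simulated Annealing with any cooling schedule finds an optimum within $t$ iterations with probability at most $(t+1)e^{-\Omega(n)}$.*

1. *$f_{\rm jh}$ on $A=X^{n/4}Y^{3n/4}$, $B=Y^{3n/4}X^{n/4}Y^{13n/32}$.*
2. *$f_{\rm lcs}$ on $A=X^{3n/5}Y^{2n/5}$, $B=Y^nX^{13n/40}$.*
3. *$f_{\max}$ on $A=X^{n/4}Y^{3n/4}$, $B=Y^{3n/4}X^{n/4}$.*

*Proof.* Again write $c(s)=X^xY^y$.

Case 1 is Theorem 1 with $\Delta=n/32$ and $a+d=21n/32<b$.

In case 2 we have $\ell(s)=\max\{y,\min\{x,13n/40\}\}$. Thus $f_{\rm lcs}=0$ whenever $x=y$, while $f_{\rm lcs}=x-y>0$ on $G=\{s:y<n/4<x\le13n/40\}$. The means of $x$ and $y$ are $12n/40$ and $8n/40$, so $\rho\le3e^{-n/800}$. On the event of Lemma 1 with $\theta=0$, the difference $x-y$ starts positive and never vanishes. The run then misses the only optimum, $Y^{2n/5}$.

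In case 3 we have $f_{\max}=x-y$ whenever $x\ge1$. Until $x\le1$ first holds, the first $n/4$ bits therefore follow Definition 1 on $\{0,1\}^{n/4}$ with fitness $x$. Their mutation operator proposes each neighbour with probability $1/n$ and the current point with probability $3/4$, so it is symmetric. Apply Lemma 1 to this process with $\theta=1$, $G=\{x\ge2\}$ and $\rho=(n/4+1)2^{-n/4}$. The only optimum, $Y^{3n/4}$, has $x=0$. □

Weyland also indicates that his results persist over three or four letters when the number of consecutive repetitions of a letter is bounded. He conjectures that they extend to $k$-bit mutation and standard bit mutation. Both extensions follow by raising the threshold in the proof of Theorem 1 slightly.

**Theorem 4.** *For every $0<\varepsilon<1$ there are constants $\gamma>0$ and $r$ such that the following holds for large $n$. Let $q$ be a symmetric mutation operator that, from any point, flips more than $\varepsilon n/50$ bits with probability at most $\eta$. For each of the three fitness functions and every cooling schedule, the probability of finding a $(2-\varepsilon)$-approximation within $t\ge1$ iterations is at most $t(e^{-\gamma n}+\eta)$ on*

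1. *the instance of Theorem 2, and*
2. *an instance over $\{X,Y,Z\}$ whose shorter string has length $n$ and in which no letter occurs $r$ times in a row.*

*Proof.* Start from the instance of Theorem 2. For part 1, leave it unchanged and put $m=0$. For part 2, overwrite every $r$-th letter of $A$ by $Z$, insert a $Z$ after every letter of $B$, and put $m=\lfloor n/r\rfloor$. By (4), we can fix $r\ge2$ so large that $2m\le\Delta/4$ and $b/(a+d+m)>2-\varepsilon$ for large $n$.

Let primes refer to the new instance, and let $x$ and $y$ still count the ones in the first $a$ and the last $b$ positions. Then
$$\ell(s)\le\ell'(s)\le\ell(s)+m.$$
For the first inequality, match each overwritten letter with the $Z$ following its former partner. For the second, delete the at most $m$ letters $Z$ from a common subsequence. In particular $\mathrm{OPT}'\ge b$, and points with $y\le d$ remain feasible. With $D=y-x-d$, inequality (3) yields
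$$f'_{\rm lcs}(s)\le 2\max\{y,x+d\}-x-y+2m=d+|D|+2m.$$

Put $h=d+\lfloor\Delta/2\rfloor$. By (F2), all points with $|D|\le\Delta/4$ have fitness at most $\theta_h$. By (F1), all points of $G=\{s:y\le d,\ x+y>h\}$ have fitness above $\theta_h$. Hoeffding's inequality gives $\rho\le2e^{-\Delta^2/(2n)}$.

For large $n$ we have $\varepsilon n/50\le\Delta/2$. So, except with probability $(t+1)\rho+t\eta$, the event of Lemma 1 occurs and no iteration changes $D$ by more than $\Delta/2$. Then $D$ starts below the interval $[-\Delta/4,\Delta/4]$ and can neither enter it nor jump over it. Hence $\ell'(s)\le a+d+m$ throughout, and no $(2-\varepsilon)$-approximation is found. □

Flipping $k$ uniformly chosen bits is symmetric and has $\eta=0$ if $k\le\varepsilon n/50$. Standard bit mutation flips each bit independently with probability $1/n$ and is symmetric too. It flips at least $i$ bits with probability at most $\binom ni n^{-i}\le1/i!$, so $\eta=e^{-\Omega(n)}$.

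Larger alphabets and more strings need no new argument. Appending new letters to $B$ changes no fitness value. Adding copies of $B$, as suggested in [9], leaves $f_{\max}$ and $f_{\rm lcs}$ unchanged. It shifts $f_{\rm jh}$ by a constant on feasible points and keeps it negative elsewhere, so (F1) and (F2) still hold.

## 6. CONCLUSIONS

Weyland's lower bounds for exact and approximate solutions follow from one feature of instance (2): almost every search point is fitter than all points with $y-x=d$, and these points separate a typical start from the good solutions. Lemma 1 turns this into an exponential lower bound without examining the cooling schedule. The auxiliary result of [9] on the single string $X^n$ at high temperature (Theorem 1 there) is not needed, and we have not reproved it.

Our proof uses the uniform start and a predetermined, non-increasing schedule, both of which are part of the algorithm in [9]. It does not cover reheating or adaptive temperatures. It also does not determine the worst approximation ratio that Simulated Annealing can suffer on this problem.

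## 7. REFERENCES

[1] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. In *APPROX/RANDOM 2025*, LIPIcs 353, article 47, 2025. arXiv:2312.13554.

[2] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[4] T. Jansen and D. Weyland. Analysis of evolutionary algorithms for the longest common subsequence problem. In *GECCO 2007*, pages 939–946, 2007.

[5] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3(4):347–359, 1992.

[6] B. A. Julstrom and B. Hinkemeyer. Starting from scratch: Growing longest common subsequences with evolution. In *PPSN IX*, pages 930–938, 2006.

[7] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21:1087–1092, 1953.

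[8] G. Sasaki. The effect of the density of states on the Metropolis algorithm. *Information Processing Letters*, 37(3):159–163, 1991.

[9] D. Weyland. Simulated annealing, its parameter settings and the longest common subsequence problem. In *GECCO 2008*, pages 803–810, 2008.
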